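\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\ve}{{\bf e}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\wt}{\operatorname{wt}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Square-Root Law for Sum of Squares Certificates\\ of M-Biquadratic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
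Let $\B$ be a nonnegative symmetric $m\times n$ biquadratic tensor with largest M-eigenvalue $\lambda$. Xu, Cui and Qi conjectured that the M-biquadratic tensor $\alpha\I-\B$ is a sum of squares (SOS) as soon as $\alpha\ge\lambda$. We show that the true worst-case threshold is $\sqrt m\,\lambda$, up to logarithmic factors. For every $n$, the condition $\alpha\ge\sqrt m\,\lambda$ gives a decomposition into squares of binomials. On the other hand, there are tensors with no SOS decomposition of any kind for $\alpha<c\sqrt m\,\lambda/\log^5m$. We also determine the effect of a multiplier $\|\vx\|^{2d-2}$. The factor $\sqrt{1+m/d}$ then suffices, and it is optimal up to $m^{o(1)}$, uniformly in $d$. In particular, the multiplier may need degree $m^{1-o(1)}$ even when $\alpha=2\lambda$. For fixed $d$, the exponent $1/2$ is approached with $n$ polynomial in $m$.

\medskip

\textbf{Keywords.} Biquadratic forms, sum-of-squares, M-biquadratic tensors, M-eigenvalues, nonnegative tensors, integrality gaps.

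\medskip

\textbf{AMS subject classifications.} 11E25, 15A69, 90C22, 90C23.
\end{abstract}

\section{Introduction}

Since Hilbert \cite{Hi88} it has been known that a positive semi-definite (PSD) form need not be a sum of squares (SOS). A sign pattern can remove this difference. A PSD symmetric tensor of even order with nonpositive off-diagonal entries is SOS, and so the largest H-eigenvalue of a nonnegative symmetric tensor of even order is the value of one semidefinite program \cite{QL17}. This paper determines how much of this survives for \textbf{biquadratic forms}.

Let $SBQ(m,n)$ be the set of real tensors $\B=(b_{ijkl})$ with $b_{ijkl}=b_{kjil}=b_{ilkj}$, where $1\le i,k\le m$ and $1\le j,l\le n$. We identify $\B$ with the form
\[
B(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n b_{ijkl}x_iy_jx_ky_l .
\]
Its largest M-eigenvalue $\lmax(\B)$ is the maximum of $B$ over unit vectors $\vx,\vy$ \cite{QDH09}. Let $\I$ be the tensor of $\|\vx\|^2\|\vy\|^2$. When $\B$ is entrywise nonnegative and $\alpha\ge\lmax(\B)$, the PSD tensor $\alpha\I-\B$ is a \textbf{symmetric M-biquadratic tensor} \cite{QC25}.

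Xu, Cui and Qi \cite{XCQ25} obtained SOS decompositions from diagonal dominance and from permutation symmetry; see also \cite{QCX26}. They conjectured that all symmetric M-biquadratic tensors are SOS \cite[Conjecture 3.1]{XCQ25}. This cannot hold exactly. Choi's form \cite{Ch75}
\[
\sum_{i\in\mathbb Z/3\mathbb Z}\bigl(x_i^2y_i^2+2x_i^2y_{i+1}^2-2x_ix_{i+1}y_iy_{i+1}\bigr)
\]
is PSD and not SOS, and it has the required sign pattern. A single example, however, does not say whether the sign pattern is useful. \textbf{By what factor must $\alpha$ exceed $\lmax(\B)$ before an SOS certificate is guaranteed?}

For an integer $d\ge1$, put
\[
\sigma_d(\B)=\inf\Bigl\{\alpha:\ \|\vx\|^{2d-2}\bigl(\alpha\|\vx\|^2\|\vy\|^2-B(\vx,\vy)\bigr)\text{ is SOS}\Bigr\}.
\]
Then $\sigma_1\ge\sigma_2\ge\cdots\ge\lmax$. The number $\sigma_1$ is the basic SOS bound in biquadratic optimization \cite{LNQY09}. The sequence $\sigma_d$ is the real form of the hierarchy of Doherty, Parrilo and Spedalieri \cite{DPS04,FF21}; its Gram matrices have order linear in $n$. Define
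\[
\Gamma_d(m,n)=\sup\Bigl\{\frac{\sigma_d(\B)}{\lmax(\B)}:\ 0\ne\B\in SBQ(m,n)\text{ nonnegative}\Bigr\},
\qquad \Gamma_d(m)=\sup_n\Gamma_d(m,n).
\]
The conjecture asserts that $\Gamma_1=1$.

The closest earlier work is by Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT17}, on quartic forms with nonnegative coefficients in $N$ variables. They proved the ratio $O(\sqrt{N/d})$ for a strengthened SOS relaxation of degree $d$, and a lower bound $\widetilde\Omega(N^{1/6})$ for the basic SOS relaxation. By polarization, the latter gives $\Gamma_1(m,m)\ge\widetilde\Omega(m^{1/6})$. Their lower bounds in higher degree concern a weaker spectral relaxation. Additive error bounds for nonnegative tensors are given in \cite{BKS14,GJ26}. Convergence rates for general tensors, when the degree is large compared with the dimension, are given in \cite{FF21,ZB26}.

We determine the exponent of $\Gamma_d(m)$ for all $d$. Our results are as follows.
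\begin{enumerate}
\item We prove that $\Gamma_1(m,n)\le\sqrt{\min\{m,n\}}$ and $\Gamma_d(m)\le\sqrt{1+m/d}$, with certificates made of \textbf{squares of binomials} (Theorem \ref{thm:upper}).
\item We prove that \textbf{general SOS certificates do essentially no better} (Theorem \ref{thm:main}):
\[
\Gamma_1(m)\ge\frac{c\sqrt m}{\log^5m},\qquad
\Gamma_d(m)\ge\sqrt{\frac md}\,\exp\bigl(-C\sqrt{\log m\log\log m}\bigr).
\]
This is the main result of the paper.
\item For fixed $d$ and $\varepsilon>0$, the ratio $m^{1/2-\varepsilon}$ already occurs with $n$ polynomial in $m$ (Corollary \ref{cor:poly}). For $m=n$ and $d=1$, explicit tensors have ratio at least $cn^{1/4}$ (Proposition \ref{prop:square}).
\end{enumerate}

Section 2 proves the upper bounds. Section 3 contains the main construction, which turns a graph into a nonnegative biquadratic tensor. Section 4 supplies the graphs and deduces the lower bounds. Section 5 settles the other two conjectures of \cite{XCQ25} and states what remains open.

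We write $[m]=\{1,\ldots,m\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Certificates by Squares of Binomials}

If a form of bidegree $(2d,2)$ in $(\vx,\vy)$ is SOS, then the squared forms have bidegree $(d,1)$. A \textbf{$d$-functional} is a linear functional $L$ on forms of bidegree $(2d,2)$ that is nonnegative on such squares and satisfies $L(\|\vx\|^{2d}\|\vy\|^2)=1$. The form $\|\vx\|^{2d}\|\vy\|^2$ has a positive definite Gram matrix, so it is interior to the SOS cone. Conic duality therefore gives
\begin{equation}\label{eq:dual}
\sigma_d(\B)=\max\bigl\{L(\|\vx\|^{2d-2}B):\ L\text{ is a $d$-functional}\bigr\}.
\end{equation}

For nonnegative $\B\in SBQ(m,n)$ we shall use the inequality
\begin{equation}\label{eq:multi}
\Bigl|\sum_{i,j,k,l}b_{ijkl}u_iv_ju'_kv'_l\Bigr|\le\lmax(\B)\,\|\vu\|\,\|\vv\|\,\|\vu'\|\,\|\vv'\|.
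\end{equation}
To see it, recall that a symmetric bilinear form attains its norm on the diagonal. Applying this twice, the maximum of the left side over unit vectors is the maximum of $|B(\vu,\vv)|$. By nonnegativity, this is $\lmax(\B)$.

A \textbf{binomial square} is a form $(s\vx^\mu y_j+t\vx^\nu y_l)^2$ with $s,t\in\R$ and $|\mu|=|\nu|=d$. Sums of binomial squares are exactly the forms with a scaled diagonally dominant Gram matrix \cite{AM19}. Thus the next theorem connects M-biquadratic tensors with the diagonal dominance criterion of \cite[Theorem 2.1]{XCQ25}.

\begin{Thm}\label{thm:upper}
Let $\B\in SBQ(m,n)$ be nonnegative. If $\alpha\ge\sqrt{1+m/d}\,\lmax(\B)$, then
\[
\|\vx\|^{2d-2}\bigl(\alpha\|\vx\|^2\|\vy\|^2-B(\vx,\vy)\bigr)
\]
is a sum of binomial squares. For $d=1$, it suffices that $\alpha\ge\sqrt{\min\{m,n\}}\,\lmax(\B)$.
\end{Thm}

\begin{proof}
The sums of binomial squares form a closed convex cone, since it is generated by a compact set whose convex hull avoids $0$. So it is enough to show that the displayed form has a nonnegative value under every linear functional $L$ that is nonnegative on binomial squares.

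For $|\mu|=d$, define $\vw^\mu\in\R^n$ by $w^\mu_j=L(\vx^{2\mu}y_j^2)^{1/2}$. The monomial $\vx^{\mu+\nu}y_jy_l$ factors both as $(\vx^\mu y_j)(\vx^\nu y_l)$ and as $(\vx^\mu y_l)(\vx^\nu y_j)$. Hence, for every $t>0$,
\begin{equation}\label{eq:amgm}
L(\vx^{\mu+\nu}y_jy_l)\le\min\{w^\mu_jw^\nu_l,\ w^\mu_lw^\nu_j\}
\le\tfrac12\bigl(t\,w^\mu_jw^\mu_l+t^{-1}w^\nu_jw^\nu_l\bigr).
\end{equation}
Write $\|\vx\|^{2d-2}=\sum_{|\beta|=d-1}c_\beta\vx^{2\beta}$, where $c_\beta=|\beta|!/\beta!$. Apply \eqref{eq:amgm} with $\mu=\beta+\ve_i$, $\nu=\beta+\ve_k$ and $t^2=(\beta_k+1)/(\beta_i+1)$. The symmetry between $i$ and $k$ gives
\[
L(\|\vx\|^{2d-2}B)\le\sum_{|\beta|=d-1}\ \sum_{i,j,k,l}c_\beta\sqrt{\frac{\beta_k+1}{\beta_i+1}}\;b_{ijkl}\,w_j^{\beta+\ve_i}w_l^{\beta+\ve_i}.
\]
For $\mu=\beta+\ve_i$ we have $c_\beta=c_\mu\mu_i/d$, $\beta_i+1=\mu_i$ and $\beta_k\le\mu_k$. By \eqref{eq:multi},
\begin{align*}
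L(\|\vx\|^{2d-2}B)&\le\frac1d\sum_{|\mu|=d}c_\mu\sum_{i,j,k,l}b_{ijkl}\sqrt{\mu_i}\;w^\mu_j\sqrt{\mu_k+1}\;w^\mu_l\\
&\le\frac{\sqrt{d(d+m)}}{d}\,\lmax(\B)\sum_{|\mu|=d}c_\mu\|\vw^\mu\|^2\\
&=\sqrt{1+m/d}\;\lmax(\B)\,L(\|\vx\|^{2d}\|\vy\|^2).
\end{align*}
If $d=1$, then $\beta=0$, and $\sqrt{\mu_k+1}$ may be replaced by $1$. This gives the factor $\sqrt m$. Exchanging $\vx$ and $\vy$ gives $\sqrt n$.
\end{proof}

\section{Nonnegative Biquadratic Tensors from Graphs}

Our examples have the form $B(\vx,\vy)=\|\sum_ix_iO_i\vy\|^2$, where the $O_i$ are adjacency matrices of matchings in a hypercube. Many pairs of these matrices commute, which makes $\sigma_d(\B)$ large. The remaining pairs will be enough to keep $\lmax(\B)$ small. A graph records which pairs are required to commute.

\subsection{Background and Two Graph Parameters}

Hastings and O'Donnell \cite{HO22} related the Lov\'asz theta number \cite{Lo79} to SOS bounds for operators that commute or anticommute according to a graph. Norm bounds for partially commuting free operators are studied in \cite{OTY25}. These ideas motivated our construction. Here, however, the matrices must be finite and entrywise nonnegative, so no cancellation is available.

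Let $G$ be a simple graph on $[D]$, and let $N(a)$ be the set of neighbors of $a$.

\begin{Def}
The graph $G$ is \textbf{$h$-covering} if, for every set $A$ of $h$ vertices, at most $h$ vertices of $G$ lie outside $\bigcup_{a\in A}N(a)$.
\end{Def}

This property is preserved when $h$ increases.

\begin{Def}\label{def:theta}
Let $\vartheta_d(G)$ be the supremum of $E\bigl(\|\vz\|^{2d-2}(z_1+\cdots+z_D)^2\bigr)$ over all linear functionals $E$ on forms of degree $2d$ in $\vz\in\R^D$ such that
\begin{enumerate}
\item[(i)] $E(f^2)\ge0$ for all forms $f$ of degree $d$, and $E(\|\vz\|^{2d})=1$;
\item[(ii)] $E$ vanishes on every monomial divisible by $z_az_b$ for some edge $ab$ of $G$.
\end{enumerate}
\end{Def}

Thus $\vartheta_1$ is the Lov\'asz theta number. The rest of this section proves the following theorem.

\begin{Thm}\label{thm:transfer}
Let $G$ be an $h$-covering graph on $D\ge4$ vertices, where $1\le h\le D$. Put $q=\lceil D/h\rceil$ and $m=Dq$. There is a nonzero nonnegative $\B\in SBQ(m,2^D)$ such that
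\[
\lmax(\B)\le Ch\log^2m\qquad\text{and}\qquad\sigma_d(\B)\ge\vartheta_d(G)\quad\text{for all }d\ge1.
\]
\end{Thm}

\subsection{The Construction}

Index the coordinates of $\vy$ by the vertices of the hypercube $Q=\F_2^D$, and those of $\vx$ by $[D]\times[q]$. For $a\in[D]$ and $g\in Q$, the \textbf{wall} of direction $a$ through $g$ is
\[
W_a(g)=\{g'\in Q:\ g'_b=g_b\text{ for all }b\in N(a)\}.
\]
Walls of different directions are regarded as different, even if they are equal as sets. The walls of one direction partition $Q$.

Give each wall a color in $[q]$; the coloring will be chosen in Lemma \ref{lem:color}. A wall of direction $a$ and color $\kappa$ has \textbf{label} $(a,\kappa)$. Since $a\notin N(a)$, both ends of the hypercube edge $\{g,g+\ve_a\}$ lie in $W_a(g)$, and we give the edge the label of this wall. Let $O_{(a,\kappa)}$ be the adjacency matrix of the matching formed by the edges with label $(a,\kappa)$. Define
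\[
H(\vx)=\sum_{i\in[D]\times[q]}x_iO_i,\qquad B(\vx,\vy)=\|H(\vx)\vy\|^2 .
\]
The form $B$ is nonzero and has nonnegative coefficients, so its symmetric tensor $\B$ is nonzero and nonnegative.

The matrices $O_i$ are symmetric and satisfy
\begin{equation}\label{eq:relations}
\sum_{\kappa=1}^qO_{(a,\kappa)}^2=I,\qquad
O_{(a,\kappa)}O_{(b,\kappa')}=O_{(b,\kappa')}O_{(a,\kappa)}\quad\text{if }b\notin N(a).
\end{equation}
The first identity holds because each vertex lies on exactly one edge of direction $a$. For the second, note that $W_a(g+\ve_b)=W_a(g)$ and $W_b(g+\ve_a)=W_b(g)$. So both products send the basis vector of $g$ to that of $g+\ve_a+\ve_b$ if $W_a(g)$ and $W_b(g)$ have colors $\kappa$ and $\kappa'$, and to zero otherwise.

\subsection{The SOS Bound is Large}

\begin{Prop}\label{prop:large}
For every coloring and every $d\ge1$, we have $\sigma_d(\B)\ge\vartheta_d(G)$.
\end{Prop}

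\begin{proof}
Let $E$ be as in Definition \ref{def:theta}. For a label $i=(a,\kappa)$, write $z_i$ for $z_a$. Set
\[
L(x_{i_1}\cdots x_{i_{2d}}\,y_gy_{g'})=2^{-D}\,E(z_{i_1}\cdots z_{i_{2d}})\,(O_{i_1}\cdots O_{i_{2d}})_{gg'} .
\]
If the factor involving $E$ is nonzero, then no two of the directions are adjacent in $G$. The matrices then commute, and their product is symmetric. Hence the right side does not depend on the order of $i_1,\ldots,i_{2d}$ or of $g,g'$, and $L$ is well defined.

For a $d$-tuple $J$ of labels, let $x_J$, $z_J$ and $O_J$ be the corresponding ordered products. Every form of bidegree $(d,1)$ can be written as $f=\sum_Jx_J\,\vw_J^\top\vy$. Then
\[
L(f^2)=2^{-D}\sum_{J,J'}E(z_Jz_{J'})\,\langle O_J\vw_J,O_{J'}\vw_{J'}\rangle\ge0,
\]
because the sum is the inner product of two PSD matrices.

Summing over colors with \eqref{eq:relations}, we obtain $L(\|\vx\|^{2d}\|\vy\|^2)=E(\|\vz\|^{2d})=1$ and
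\[
L(\|\vx\|^{2d-2}x_ix_ky_gy_{g'})=2^{-D}E(\|\vz\|^{2d-2}z_iz_k)\,(O_iO_k)_{gg'} .
\]
Since $B=\sum_{i,k}x_ix_k\,\vy^\top O_iO_k\vy$, it follows that
\begin{align*}
L(\|\vx\|^{2d-2}B)&=2^{-D}\sum_{a,b}E(\|\vz\|^{2d-2}z_az_b)\sum_{\kappa,\kappa'}\operatorname{tr}\bigl(O_{(a,\kappa)}^2O_{(b,\kappa')}^2\bigr)\\
&=E\bigl(\|\vz\|^{2d-2}(z_1+\cdots+z_D)^2\bigr).
\end{align*}
Now apply \eqref{eq:dual}.
\end{proof}

\subsection{The Largest M-Eigenvalue is Small}

For a set $S$ of labels, let $Q_S$ be the graph formed by the hypercube edges with labels in $S$. Under a random coloring, a vertex has expected degree $|S|/q$ in $Q_S$. The next lemma shows that, for all $S$ at once, no subgraph of $Q_S$ is much denser than this.

\begin{Lem}\label{lem:color}
There is a coloring for which every $Q_S$ has an orientation with all outdegrees at most $C(h\log^2m+|S|/q)$.
\end{Lem}

\begin{proof}
Color the walls independently and uniformly. Fix $S$, and call a wall \emph{open} if its label is in $S$. A wall of direction $a$ is open with probability $p_a=|S\cap(\{a\}\times[q])|/q$, and $\sum_ap_a=|S|/q$. Put
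\[
\ell=\lceil\log_2m\rceil\ge2,\qquad\rho=h(2\ell+1)+1,\qquad v=\rho\ell+3+\lceil6|S|/q\rceil .
\]
We bound the probability that $Q_S$ has a nonempty subgraph $F$ of minimum degree at least $v+h$. Suppose that $F$ exists. Then $v\le D\le m$.

Fix a vertex $g_0$ of $F$, and let $n_j$ be the number of vertices of $F$ at Hamming distance $j$ from $g_0$. Such a vertex has at most $j$ neighbors at distance $j-1$, and hence at least $v-j$ neighbors in $F$ at distance $j+1$. So $(j+1)n_{j+1}\ge(v-j)n_j$. As $v\ge2\rho$,
\begin{equation}\label{eq:growth}
n_\rho\ge\binom v\rho\ge2^\rho>(2m^2)^h .
\end{equation}

We claim that there are vertices $g_1,\ldots,g_m$ at distance $\rho$ from $g_0$, and sets $A_1,\ldots,A_m\subseteq[D]$ of size $v$, such that
\begin{equation}\label{eq:witness}
\text{the $mv$ walls $W_a(g_t)$, for $t\in[m]$ and $a\in A_t$, are distinct and open.}
\end{equation}
We choose the pairs $(g_t,A_t)$ one at a time. At each step, fewer than $m^2$ walls have been used. If $h$ distinct walls have a common point, then their directions are distinct. Since $G$ is $h$-covering, they fix all but at most $h$ coordinates, so they have at most $2^h$ common points. Therefore at most $(2m^2)^h$ vertices lie in $h$ or more used walls. By \eqref{eq:growth}, some vertex $g_t$ of $F$ at distance $\rho$ from $g_0$ lies in fewer than $h$ used walls. It lies in at least $v+h$ open walls, so $v$ of these are unused. This proves the claim.

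For fixed $g_t$ and $A_t$ giving distinct walls, \eqref{eq:witness} holds with probability $\prod_t\prod_{a\in A_t}p_a$. Also,
\[
\sum_{|A|=v}\ \prod_{a\in A}p_a\le\frac{(|S|/q)^v}{v!}\le\Bigl(\frac{3|S|}{qv}\Bigr)^v\le2^{-v}.
\]
There are $2^D$ choices of $g_0$, and then at most $D^\rho\le2^{\rho\ell}$ choices of each $g_t$. So $F$ exists with probability at most
\[
2^D\bigl(2^{\rho\ell-v}\bigr)^m\le2^m8^{-m}=4^{-m}.
\]

There are only $2^m$ sets $S$. Hence some coloring admits no such $F$ for any $S$. For this coloring, repeatedly delete from $Q_S$ a vertex of degree less than $v+h$, and direct its remaining edges away from it. This gives the required orientation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Use the coloring of Lemma \ref{lem:color}. By Proposition \ref{prop:large}, it remains to prove that the spectral norm of $H(\vx)$ is at most $C\sqrt h\log m$ for every unit vector $\vx$.

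We use a standard estimate. Suppose that a graph with edge weights $\omega_{gg'}$ is oriented with outdegrees at most $w$, and that the squared weights at each vertex sum to at most $\tau$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_{g\to g'}\omega_{gg'}y_gy_{g'}\Bigr|\le\Bigl(\sum_{g\to g'}y_g^2\Bigr)^{1/2}\Bigl(\sum_{g\to g'}\omega_{gg'}^2y_{g'}^2\Bigr)^{1/2}\le\sqrt{w\tau}\,\|\vy\|^2 .
\]
So its weighted adjacency matrix has norm at most $2\sqrt{w\tau}$.

Put $s=qh\log^2m$ and $\ell=\lceil\log_2m\rceil$. Partition the labels into
\[
S_0=\{i:x_i^2>1/s\},\qquad S_j=\{i:2^{-j}/s<x_i^2\le2^{1-j}/s\}\quad(1\le j<\ell),
\]
and the set $S_\ell$ of all remaining labels. Then $|S_j|\le2^js$ for $0\le j\le\ell$. By Lemma \ref{lem:color}, the estimate applies to $H_j=\sum_{i\in S_j}x_iO_i$ with $w=C2^jh\log^2m$.

The edges at a vertex have distinct labels, so for $j=0$ we may take $\tau=1$. For $j\ge1$ we may take $\tau=D2^{1-j}/s\le2^{1-j}/\log^2m$. Thus $\|H_0\|\le C\sqrt h\log m$, and $\|H_j\|\le C\sqrt h$ for $1\le j\le\ell$. Summing over $j$ completes the proof.
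\end{proof}

\section{Sharpness of the Square-Root Law}

In Theorem \ref{thm:transfer}, $m$ is about $D^2/h$. If $\vartheta_d(G)$ is close to $D$, the resulting ratio is close to $D/h$, that is, to $\sqrt{m/h}$. We therefore need graphs with $\vartheta_d(G)$ close to $D$ and $h$ close to $d$. They come from the methods used for integrality gaps of the independent set problem. We give full proofs, because the covering property is stronger than a bound on the independence number.

\subsection{Graphs for the First Level}

Random sets of vectors were used for related purposes by Feige \cite{Fe97} and by Alon and Szegedy \cite{AS99}. The first step below is a discrete analogue of an estimate of Klartag and Regev \cite{KR11}. The second follows the counting method of Alon and R\"odl \cite{AR05}. We use Bonami's inequality \cite{Bo70}: for a real function $f$ on $\{\pm1\}^r$ with the uniform measure, and $0\le\eta\le1$,
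\begin{equation}\label{eq:bonami}
\sum_{J\subseteq[r]}\eta^{|J|}\hat f(J)^2\le\|f\|_{1+\eta}^2 .
\end{equation}

\begin{Lem}\label{lem:first}
For all large $D$, there is an $h$-covering graph $G$ on $D$ vertices with $h\le C\log^2D$ and $\vartheta_1(G)\ge cD/\log^2D$.
\end{Lem}

\begin{proof}
Let $r=4\lceil C_0\log^2D\rceil$, where $C_0$ is a large absolute constant. Let $\Omega$ be the set of vectors in $\{\pm1\}^r$ with an even number of negative entries, and let $\mu$ be its uniform probability measure. All inner products in $\Omega$ are divisible by $4$.

\emph{Step 1.} We show that if $U,T\subseteq\Omega$ have measure at least $D^{-2}$, then independent uniform $\vu\in U$ and $\vv\in T$ are orthogonal with probability at least $\delta=c/\sqrt r$.

Let $f$ and $g$ be the densities of $\vu$ and $\vv$ with respect to the uniform measure on $\{\pm1\}^r$. Expanding $\exp(\mathrm it\langle\vu,\vv\rangle)=\prod_j(\cos t+\mathrm iu_jv_j\sin t)$, we get
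\[
\Pr[\langle\vu,\vv\rangle=0]=\frac2\pi\int_{-\pi/4}^{\pi/4}\cos^rt\sum_{J\subseteq[r]}(\mathrm i\tan t)^{|J|}\hat f(J)\hat g(J)\,dt .
\]
Put $s=\log(2D^2)$ and $\eta=|\tan t|\le\min\{1,2|t|\}$. Both $\|f\|_{1+\eta}^2$ and $\|g\|_{1+\eta}^2$ are at most $\exp(2s\eta)$. By \eqref{eq:bonami} and the Cauchy--Schwarz inequality, the terms with $J\ne\emptyset$ have total absolute value at most $\exp(4s|t|)-1$. Since $\cos t\le\exp(-t^2/2)$ on the interval, their contribution to the probability is at most
\[
\frac1{\sqrt r}\int_\R\exp(-t^2/2)\bigl(\exp(4s|t|/\sqrt r)-1\bigr)\,dt
\]
in absolute value. The last integral is arbitrarily small when $C_0$ is large. The term $J=\emptyset$ contributes at least an absolute constant times $1/\sqrt r$. This proves the assertion.

\emph{Step 2.} Choose $\vu_1,\ldots,\vu_D\in\Omega$ independently and uniformly. Join $a$ and $b$ when $\langle\vu_a,\vu_b\rangle=0$. Let $k=\lceil2\delta^{-1}\log D\rceil+1$, so that $(1-\delta)^k<D^{-2}$.

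For $F\subseteq[D]$ with $|F|\le k$, let $T_F$ be the set of vectors in $\Omega$ orthogonal to no $\vu_a$ with $a\in F$. If $\mu(T_F)<D^{-2}$, put $Z_F=T_F$. Otherwise, let $Z_F$ be the set of vectors in $\Omega$ that are orthogonal to less than a fraction $\delta$ of $T_F$. By Step 1, $\mu(Z_F)<D^{-2}$ in both cases.

The set $Z_F$ depends only on the $\vu_a$ with $a\in F$. So the probability that $\vu_b\in Z_F$ for at least $2k$ indices $b\notin F$ is at most $D^{2k}D^{-4k}$. There are at most $(D+1)^k<D^{2k}$ sets $F$. Fix a sample for which this happens for no $F$.

Let $h=3k$ and $|A|=h$. Start with $F=\emptyset$. While $\mu(T_F)\ge D^{-2}$, add to $F$ an index $b\in A\setminus F$ with $\vu_b\notin Z_F$. Each step multiplies $\mu(T_F)$ by at most $1-\delta$. Hence $|F|<k$ before each step, and a suitable $b$ exists. At the end, $|F|\le k$ and $T_F=Z_F$. A vertex $b$ with no neighbor in $A$ has $\vu_b\in Z_F$, so there are at most $k+2k$ such vertices. Thus $G$ is $h$-covering, and $h\le C\log^2D$.

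\emph{Step 3.} Put $E(z_az_b)=\langle\vu_a,\vu_b\rangle^2/(Dr^2)$. This matrix is PSD, has trace $1$, and vanishes on edges. The $r\times r$ matrix $X=\sum_a\vu_a\vu_a^\top$ has trace $Dr$, so
\[
\vartheta_1(G)\ge\frac{\operatorname{tr}(X^2)}{Dr^2}\ge\frac{(\operatorname{tr}X)^2}{Dr^3}=\frac Dr .\qedhere
\]
\end{proof}

\subsection{Graphs for All Levels}

Here we follow Tulsiani \cite{Tu09} and use the conflict graph of a random system of linear constraints. The functional is that of Grigoriev \cite{Gr01} and Schoenebeck \cite{Sc08}.

\begin{Lem}\label{lem:all}
There is an absolute constant $C_1$ with the following property. Put $\Lambda(D)=\exp(C_1\sqrt{\log D\log\log D})$. For all large $D$ and all $d\ge1$, there is a graph $G$ on $D$ vertices that is $\lceil d\Lambda(D)\rceil$-covering and has $\vartheta_d(G)\ge D/\Lambda(D)$.
\end{Lem}

\begin{proof}
Let $K=\lceil5\log D\rceil$ and $t=4\lceil\sqrt{\log D/\log\log D}\rceil$. There is a linear code $\Code\subseteq\F_2^K$ of size $R\le2K^t$ such that every nonzero word of $\Code^\perp$ has weight at least $t$. Indeed, in a binary vector space of size in $(K^t,2K^t]$, choose $K$ columns greedily so that none is a sum of fewer than $t$ earlier ones, and take the row space. Put
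\[
M=\lfloor D/R\rfloor,\qquad\Delta=2dK,\qquad N_0=\lceil6K\Delta(10M)^{4/t}\rceil,\qquad N=KN_0 .
\]
For a suitable $C_1$ we have $NR\le d\Lambda(D)$ and $M\ge D/\Lambda(D)$.

Take $N$ variables over $\F_2$, in $K$ blocks of size $N_0$, and $M$ independent random constraints. Constraint $e$ picks one variable uniformly from each block, and a uniform vector $\gamma_e\in\F_2^K$. It allows the assignments in $\gamma_e+\Code$ on its variables.

\emph{Step 1.} With positive probability, the following three statements hold.
\begin{enumerate}
\item[(a)] For $1\le s\le2\Delta$, any $s$ constraints involve more than $(K-t/4)s$ variables.
\item[(b)] Any $N$ constraints involve more than $N/2$ variables.
\item[(c)] For every assignment $\pi$ to at least $N/2$ variables, fewer than $N$ constraints allow an assignment consistent with $\pi$.
\end{enumerate}
If (a) fails for $s$ given constraints, then at least $ts/4$ of their $Ks$ picks repeat an earlier pick. Each pick does so with conditional probability at most $s/N_0$. So (a) fails with probability at most
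\[
\sum_{s=1}^{2\Delta}M^s\binom{Ks}{ts/4}\Bigl(\frac s{N_0}\Bigr)^{ts/4}
\le\sum_{s=1}^{2\Delta}\Bigl(M\Bigl(\frac{6K\Delta}{N_0}\Bigr)^{t/4}\Bigr)^s\le\frac19 .
\]
By the arithmetic--geometric mean inequality, a constraint lies inside a fixed set of at most $N/2$ variables with probability at most $2^{-K}$. So (b) fails with probability at most $2^N(M2^{-K})^N$.

For (c), suppose that $\pi$ assigns a fraction $f_j$ of block $j$. For a fixed $w\in\Code$, the assignment $\gamma_e+w$ is consistent with $\pi$ with probability $\prod_j(1-f_j/2)\le(3/4)^K$. So (c) fails with probability at most $3^N(MR(3/4)^K)^N$. The last two bounds tend to $0$ as $D\to\infty$, uniformly in $d$. Fix a system satisfying (a)--(c).

\emph{Step 2.} The vertices of $G$ are the $MR$ pairs consisting of a constraint and an assignment that it allows. Two vertices are adjacent if they give different values to some variable.

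A set $A$ of $NR$ vertices comes from at least $N$ constraints. By (b), it involves more than $N/2$ variables. Let $\pi$ give each of these variables a value that some vertex of $A$ gives it. A vertex with no neighbor in $A$ is consistent with $\pi$. By (c), there are fewer than $NR$ such vertices, so $G$ is $NR$-covering.

To reach $D$ vertices, add $D-MR$ vertices that are adjacent to all others. This preserves the covering property. We set their variables $z_a$ to zero below.

\emph{Step 3.} For $u=(u_e)\in(\Code^\perp)^M$, let $|u|$ be the number of nonzero components. Let $\partial u\in\F_2^N$ be the sum of the words $u_e$, each placed on the variables of its constraint. A variable that occurs in $j\ge2$ of these words cancels at most $2(j-1)$ from their total weight. So if $|u|=s\le2\Delta$, then (a) gives $\wt(\partial u)\ge ts-2(ts/4)\ge s$. That is,
\begin{equation}\label{eq:expand}
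|u|\le2\Delta\quad\Longrightarrow\quad|u|\le\wt(\partial u).
\end{equation}

Let $\chi_J(\xi)=(-1)^{J\cdot\xi}$ for $J,\xi\in\F_2^N$. A real function on $\F_2^N$ has degree at most $k$ if it is a combination of the $\chi_J$ with $\wt(J)\le k$. On functions of degree at most $\Delta$, define a linear functional by
\[
\widetilde E(\chi_J)=\begin{cases}(-1)^{\sum_eu_e\cdot\gamma_e},&\text{if }J=\partial u\text{ for some $u$ with }|u|\le\Delta,\\0,&\text{otherwise.}\end{cases}
\]
By \eqref{eq:expand}, such a $u$ is unique. If $|u|,|u'|\le\Delta$ and $\wt(\partial u+\partial u')\le\Delta$, then \eqref{eq:expand} also gives $|u+u'|\le\Delta$. Therefore
\begin{equation}\label{eq:mult}
\widetilde E(\chi_{J+J'})=\widetilde E(\chi_J)\,\widetilde E(\chi_{J'})
\end{equation}
whenever $J$, $J'$ and $J+J'$ have weight at most $\Delta$ and $\widetilde E(\chi_J)\ne0$.

It follows that $\widetilde E(\chi_{J+J'})\ne0$ defines an equivalence relation on the vectors of weight at most $\Delta/2$. In a class with representative $J_0$, we have $\widetilde E(\chi_{J+J'})=\widetilde E(\chi_{J+J_0})\widetilde E(\chi_{J'+J_0})$. So the moment matrix is a direct sum of PSD matrices of rank one, and $\widetilde E(f^2)\ge0$ for all $f$ of degree at most $dK$.

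The indicator function $\phi_e$ of constraint $e$ is the average of $(-1)^{w\cdot\gamma_e}\chi_w$ over the words $w\in\Code^\perp$, placed on the variables of $e$. By \eqref{eq:mult}, $\widetilde E(\phi_ef)=\widetilde E(f)$ for all $f$ of degree at most $\Delta-K$. Hence $\widetilde E\bigl((\sum_e\phi_e)^j\bigr)=M^j$ for $j\le2d$.

Finally, substitute for $z_a$ the indicator function of the partial assignment $a$, which has degree at most $K$. Then $z_az_b=0$ on edges, and $\|\vz\|^2=\sum_az_a=\sum_e\phi_e$. So $E=M^{-d}\widetilde E$ satisfies Definition \ref{def:theta} and gives $\vartheta_d(G)\ge M$.
\end{proof}

\subsection{The Main Theorem}

\begin{Thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m\ge3$ and all $d\ge1$,
\begin{gather*}
\frac{c\sqrt m}{\log^5m}\le\Gamma_1(m)\le\sqrt m,\\
\sqrt{\frac md}\,\exp\bigl(-C\sqrt{\log m\log\log m}\bigr)\le\Gamma_d(m)\le\sqrt{1+\frac md}.
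\end{gather*}
\end{Thm}

\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. Since $\Gamma_d\ge1$, we may assume that $m$ is large. Note that $\Gamma_d(m,n)$ is nondecreasing in $m$ and $n$. Indeed, padding a nonnegative tensor with zeros preserves $\lmax$, and an SOS identity survives setting the new variables to zero.

Let $1\le h\le m/8$ and $D=\lfloor\sqrt{mh/2}\rfloor$. Then $D$ is large, $h\le D\le m$, and $D\lceil D/h\rceil\le m$. If $G$ is an $h$-covering graph on $D$ vertices, Theorem \ref{thm:transfer} gives
\begin{equation}\label{eq:final}
\Gamma_d(m)\ge\frac{c\,\vartheta_d(G)}{h\log^2m}\ge\frac{c}{\log^2m}\cdot\frac{\vartheta_d(G)}D\cdot\sqrt{\frac mh}.
\end{equation}
For $d=1$, take $h=\lceil C\log^2m\rceil$ and the graph of Lemma \ref{lem:first}. This proves the first lower bound.

For general $d$, take $h=\lceil d\Lambda(m)\rceil$. If $h>m/8$, then $m/d\le16\Lambda(m)$, and the second lower bound follows from $\Gamma_d\ge1$. Otherwise, Lemma \ref{lem:all} and \eqref{eq:final} give
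\[
\Gamma_d(m)\ge\frac{c\sqrt{m/d}}{\Lambda(m)^{3/2}\log^2m},
\]
which has the required form.
\end{proof}

Comparing the two bounds on $\Gamma_d(m)$ with $2$ determines the degree of the multiplier.

\begin{Cor}
Let $P$ be the form of $2\lmax(\B)\I-\B$, where $\B\in SBQ(m,n)$ is nonnegative. Then $\|\vx\|^{2d-2}P$ is SOS for all $d\ge m/3$. For every large $m$, there are $n$ and $\B$ for which it is not SOS for any $d\le m\exp(-C\sqrt{\log m\log\log m})$.
\end{Cor}

\subsection{Two Special Formats}

In Theorem \ref{thm:transfer}, the dimension $n=2^D$ is much larger than $m$. We now consider smaller $n$.

\subsubsection{The $m\times m^K$ Case}

The next proof uses the multiplicativity of $\lmax$ for nonnegative tensors, which is known in the setting of the geometric measure of entanglement \cite{ZCH10}.

\begin{Cor}\label{cor:poly}
For every $d\ge1$ and $0<\varepsilon<1/2$, there is an integer $K$ such that $\Gamma_d(m,m^K)\ge m^{1/2-\varepsilon}$ for all large $m$.
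\end{Cor}

\begin{proof}
The Kronecker product $\B\otimes\B'$ of two nonnegative symmetric biquadratic tensors is again nonnegative and symmetric. Split its variables into blocks $\vx^i$ and $\vy^j$, indexed by the indices of $\B$. By \eqref{eq:multi} for $\B'$, its form is at most
\[
\lmax(\B')\sum_{i,j,k,l}b_{ijkl}\|\vx^i\|\,\|\vy^j\|\,\|\vx^k\|\,\|\vy^l\|.
\]
So $\lmax(\B\otimes\B')\le\lmax(\B)\lmax(\B')$.

Given $d$-functionals $L$ and $L'$, substitute $x_{(i,i')}=x_ix'_{i'}$ and $y_{(j,j')}=y_jy'_{j'}$, and apply $L\otimes L'$. The result is a $d$-functional, because a Kronecker product of PSD moment matrices is PSD. By \eqref{eq:dual}, $\sigma_d(\B\otimes\B')\ge\sigma_d(\B)\sigma_d(\B')$.

By Theorem \ref{thm:main}, some $m_0\times n_0$ tensor with $m_0\ge3$ has ratio at least $m_0^{(1-\varepsilon)/2}$. Its Kronecker power of order $\lfloor\log m/\log m_0\rfloor$ has ratio at least $(m/m_0)^{(1-\varepsilon)/2}$. Take $K=\lceil\log n_0/\log m_0\rceil$.
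\end{proof}

\subsubsection{The $n\times n$ Case}

For equal dimensions, an explicit tensor improves the exponent $1/6$ that follows from \cite{BGGLT17}.

\begin{Prop}\label{prop:square}
For all $n$, we have $cn^{1/4}\le\Gamma_1(n,n)\le n^{1/2}$.
\end{Prop}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. By monotonicity, we may assume that $n=q^2$, where $q\ge2$ is a power of $2$. Index both sets of variables by $\F_q^2$, and let $S=\{(t,t^3):t\in\F_q\}$.

If $t\ne t'$, then $t+t'$ and $t^3+t'^3$ determine $tt'$. So each nonzero vector equals $s+s'$ for at most two ordered pairs in $S^2$. Weil's bound \cite[Theorem 5.38]{LN97} gives $|\sum_{s\in S}\chi(s)|\le2\sqrt q$ for every nontrivial additive character $\chi$ of $\F_q^2$.

Put $b_{ijkl}=1$ if
\[
i+j+k+l=0,\qquad i\ne k,\qquad i+j\in S,\qquad i+l\in S,
\]
and $b_{ijkl}=0$ otherwise. This tensor is symmetric. Each pair $(i,k)$, and each pair $(j,l)$, occurs in at most two nonzero entries. The Cauchy--Schwarz inequality gives $\lmax(\B)\le2$.

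The matrix $(b_{ijkl})$ with rows $(i,j)$ and columns $(k,l)$ has one diagonal block for each value $s=i+j\in S$, and is zero elsewhere. That block is the adjacency matrix of the Cayley graph of $\F_q^2$ with generators $s+s'$, for $s'\in S\setminus\{s\}$. Its eigenvalues $\chi(s)\sum_{s'\in S}\chi(s')-1$ are at least $-2\sqrt q-1$. Hence
\[
L(x_iy_jx_ky_l)=b_{ijkl}+(2\sqrt q+1)\,\mathbf 1[\,i=k,\ j=l,\ i+j\in S\,]
\]
is well defined and nonnegative on squares. We have $L(B)=nq(q-1)$ and $L(\|\vx\|^2\|\vy\|^2)=nq(2\sqrt q+1)$. So $\sigma_1(\B)\ge(q-1)/(2\sqrt q+1)$.
\end{proof}

\section{Further Remarks}

The other two conjectures of \cite{XCQ25} have short answers.

First, \textbf{every symmetric $\mathrm B_0$-biquadratic tensor is SOS}. Let $M$ be the symmetric matrix of its entries, with rows $(i,j)$ and columns $(k,l)$. For a symmetric tensor, the $\mathrm B_0$ conditions say that the mean of each row of $M$ is nonnegative and is at least every off-diagonal entry of that row. For $M+\varepsilon I$ with $\varepsilon>0$, these inequalities are strict. Pe\~na \cite{Pe01} proved that all principal minors of such a matrix are positive. So $M$ is PSD, and it is a Gram matrix of the form.

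Second, \textbf{five squares do not suffice for $3\times3$ symmetric PSD forms}. Consider
\[
P=\|\vx\|^2\|\vy\|^2-\tfrac19(x_1+x_2+x_3)^2(y_1+y_2+y_3)^2 .
\]
In suitable orthonormal coordinates $(x_0,\vx')$ and $(y_0,\vy')$, with $\vx',\vy'\in\R^2$, we have $P=\|\vx\|^2\|\vy\|^2-x_0^2y_0^2$. A decomposition into five squares would read
\[
P=\|x_0V\vy'+y_0U\vx'+F(\vx',\vy')\|^2,
\]
where $U,V$ are $5\times2$ matrices and $F$ is bilinear. Comparing coefficients, $U$ and $V$ are isometries with orthogonal ranges, and $F$ is orthogonal to $V\vy'$ and to $U\vx'$. The $2\times2$ skew-symmetric matrices form a line. Hence there are $\vu,\vv\in\R^2$ and a bilinear form $f$ such that
\[
\|\vx'\|^2\|\vy'\|^2=\|F\|^2=(\vu^\top\vx')^2\|\vy'\|^2+(\vv^\top\vy')^2\|\vx'\|^2+f^2 .
\]
For a unit vector $\vx'\perp\vu$, this says that $\|\vy'\|^2-(\vv^\top\vy')^2$ is a single square, so $\|\vv\|=1$. Likewise $\|\vu\|=1$. Setting $\vx'=\vu$ and $\vy'=\vv$ now gives $1\ge2$, a contradiction.

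Theorem \ref{thm:main} determines, up to lower-order factors, the best guarantee for M-biquadratic tensors that depends only on $m$ and $d$. It leaves three questions open. We do not know whether $\Gamma_1(m)\ge c\sqrt m$ holds without logarithms. We have not determined the exponent for $m=n$, which lies between $1/4$ and $1/2$. Finally, our lower bounds do not cover multipliers that also involve $\vy$.

\begin{thebibliography}{99}

\bibitem{AM19} A.A. Ahmadi and A. Majumdar, DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 193--230.

\bibitem{AR05} N. Alon and V. R\"odl, Sharp bounds for some multicolor Ramsey numbers, \emph{Combinatorica} 25 (2005), 125--141.

\bibitem{AS99} N. Alon and M. Szegedy, Large sets of nearly orthogonal vectors, \emph{Graphs Combin.} 15 (1999), 1--4.

\bibitem{BKS14} B. Barak, J. Kelner and D. Steurer, Rounding sum-of-squares relaxations, \emph{Proc. STOC} (2014); arXiv:1312.6652.

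\bibitem{BGGLT17} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Weak decoupling, polynomial folds, and approximate optimization over the sphere, \emph{Proc. FOCS} (2017); arXiv:1611.05998.

\bibitem{Bo70} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{Ch75} M.-D. Choi, Positive semidefinite biquadratic forms, \emph{Linear Algebra Appl.} 12 (1975), 95--100.

\bibitem{DPS04} A.C. Doherty, P.A. Parrilo and F.M. Spedalieri, Complete family of separability criteria, \emph{Phys. Rev. A} 69 (2004), 022308.

\bibitem{FF21} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, \emph{Math. Program.} 190 (2021), 331--360.

\bibitem{Fe97} U. Feige, Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function, \emph{Combinatorica} 17 (1997), 79--90.

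\bibitem{GJ26} W. Gay and F.G. Jeronimo, The collapse of unentangled stoquastic Merlin--Arthur proof systems, arXiv:2605.16249 (2026).

\bibitem{Gr01} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.} 259 (2001), 613--622.

\bibitem{HO22} M.B. Hastings and R. O'Donnell, Optimizing strongly interacting fermionic Hamiltonians, \emph{Proc. STOC} (2022).

\bibitem{Hi88} D. Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, \emph{Math. Ann.} 32 (1888), 342--350.

\bibitem{KR11} B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, \emph{Proc. STOC} (2011).

\bibitem{LN97} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.

\bibitem{LNQY09} C. Ling, J. Nie, L. Qi and Y. Ye, Biquadratic optimization over unit spheres and semidefinite programming relaxations, \emph{SIAM J. Optim.} 20 (2009), 1286--1310.

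\bibitem{Lo79} L. Lov\'asz, On the Shannon capacity of a graph, \emph{IEEE Trans. Inform. Theory} 25 (1979), 1--7.

\bibitem{OTY25} P. Oliveira Santos, R. Tripathi and P. Youssef, Khintchine inequalities, trace monoids and Tur\'an-type problems, preprint (2025).

\bibitem{Pe01} J.M. Pe\~na, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, \emph{SIAM J. Matrix Anal. Appl.} 22 (2001), 1027--1037.

\bibitem{QC25} L. Qi and C. Cui, Biquadratic tensors: eigenvalues and structured tensors, \emph{Symmetry} 17 (2025).

\bibitem{QCX26} L. Qi, C. Cui and Y. Xu, Sum of squares decompositions and rank bounds for biquadratic forms, arXiv:2601.04965 (2026).

\bibitem{QDH09} L. Qi, H.-H. Dai and D. Han, Conditions for strong ellipticity and M-eigenvalues, \emph{Front. Math. China} 4 (2009), 349--364.

\bibitem{QL17} L. Qi and Z. Luo, \emph{Tensor Analysis: Spectral Theory and Special Tensors}, SIAM, 2017.

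\bibitem{Sc08} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, \emph{Proc. FOCS} (2008).

\bibitem{Tu09} M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, \emph{Proc. STOC} (2009).

\bibitem{XCQ25} Y. Xu, C. Cui and L. Qi, Sum of squares decompositions for structured biquadratic forms, arXiv:2512.02734 (2025).

\bibitem{ZB26} J.A. Zeiss and M. Berta, The power of PPT in quantum de Finetti theorems, arXiv:2612.25029 (2026).

\bibitem{ZCH10} H. Zhu, L. Chen and M. Hayashi, Additivity and non-additivity of multipartite entanglement measures, \emph{New J. Phys.} 12 (2010), 083002.

\end{thebibliography}

\end{document}
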